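# Optimal deterministic portfolios with downside risk bounded at intermediate dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize expected terminal wealth over deterministic, time-dependent portfolios when the Capital-at-Risk is bounded at intermediate dates as well as at the horizon. In the Black-Scholes market, for a level $\alpha<1/2$ and a bound equal at all times to a fixed fraction of riskless wealth, we find the solution explicitly for every horizon. We then consider the expected shortfall for one stock with positive excess return, driven by an integrable Lévy process with a Brownian part. For any compact set of dates containing the horizon, the optimal strategy is unique and nondecreasing, and it rises only at dates where the bound is attained. Cut off at the Merton fraction, it is also optimal for power and logarithmic utility of terminal wealth. The main tool is an inequality for the expected shortfall under a change of leverage.

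**Keywords:** Capital-at-Risk, expected shortfall, deterministic strategies, Black-Scholes model, Lévy process, convex order.

## 1 Introduction

This paper takes up a problem of Emmer, Klüppelberg and Korn [5], who maximize expected terminal wealth over constant portfolios under a bound on the Capital-at-Risk of the expected shortfall at the horizon $T$. In the Black-Scholes market, their Proposition 2.7 gives the direction of the optimal portfolio and two bounds for its size. They treat jumps numerically. The quantile version is solved in [6], and time-dependent Black-Scholes coefficients are treated in [3].

The closest later work is by Klüppelberg and Pergamenchtchikov [11, 12], who admit all deterministic strategies, together with consumption, and impose the bound throughout $[0,T]$. For expected wealth under an expected shortfall bound, Theorem 7 of [11] requires $2\sqrt S\le|z_\alpha|$. Here $S$ is the integrated squared market price of risk and $z_\alpha$ is the normal $\alpha$-quantile. Under this condition only the bound at $T$ matters. For prices with jumps, Emmer and Klüppelberg [4] approximate the quantile of wealth, and Nguyen [14] replaces the constraint by a stricter, tractable one.

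In Section 2 we remove the restriction on $S$ for expected terminal wealth. Beyond an explicit threshold the intermediate bounds become active, and the solution is no longer a constant multiple of the growth-optimal portfolio (Theorem 2.3).

Section 3 contains the main result, Theorem 3.7. It solves the problem with the exact expected shortfall constraint, at an arbitrary compact set of dates containing $T$, for one stock with Lévy jumps and a Brownian part. No formula for the risk is available in this model. We use instead the inequality
$$R_t(c\pi)\le R_t(\pi)^c,\qquad c\ge1,$$
where $R_t(\pi)$ is the expected shortfall of the strategy $\pi$ divided by riskless wealth (Theorem 3.3). The shape of the solution recalls the taut string of isotonic regression [1].

As in [11], strategies are deterministic. Some restriction is necessary: in the Black-Scholes market, keeping a suitable part of the capital in the bond and leveraging the rest meets the bound with arbitrarily large mean. Problems over adapted strategies are studied, for instance, in [8, 9]. For several stocks with jumps we treat only the single date $T$.

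## 2 The Black-Scholes market

The bond and the $d$ stocks satisfy
$$dP_0(t)=P_0(t)r(t)\,dt,\qquad dP_i(t)=P_i(t)\Big(b_i(t)\,dt+\sum_{j=1}^d\sigma_{ij}(t)\,dW_j(t)\Big),$$
with $P_0(0)=1$, deterministic coefficients and invertible $\sigma(t)$. Put
$$\vartheta=\sigma^{-1}(b-r\underline1),\qquad s(t)=\int_0^t\|\vartheta\|^2,\qquad S=s(T),$$
and assume $0<S<\infty$.

A *strategy* is a deterministic function $\pi$, giving the fractions of wealth held in the stocks, with $\sigma'\pi\in L^2(0,T)$. Strategies that agree almost everywhere are identified. With
$$m^\pi(t)=\int_0^t\pi'(b-r\underline1),\qquad v^\pi(t)=\int_0^t\|\sigma'\pi\|^2,\tag{2.1}$$
the wealth from initial capital $x>0$ is
$$X^\pi(t)=xP_0(t)\exp\Big\{m^\pi(t)-\tfrac12v^\pi(t)+\int_0^t\pi'\sigma\,dW\Big\}.$$
Its mean is $xP_0(t)e^{m^\pi(t)}$. In this section $0<\alpha<1/2$ and $z=-z_\alpha>0$. We use the three risk measures of [5].

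**Definition 2.1** Let $\rho_0(\pi,t)$ be the $\alpha$-quantile of $X^\pi(t)$. The *expected shortfall* ($k=1$) and the *semi-standard deviation* ($k=2$) are
$$\rho_k(\pi,t)=E\big(X^\pi(t)^k\mid X^\pi(t)\le\rho_0(\pi,t)\big)^{1/k}.$$
For $k=0,1,2$, the *Capital-at-Risk* (CaR) is $xP_0(t)-\rho_k(\pi,t)$. □

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\overline\Phi=1-\Phi$. The lognormal calculation of [5, Proposition 2.3] gives
$$\rho_k(\pi,t)=xP_0(t)\exp\big\{m^\pi(t)-\psi_k\big(\sqrt{v^\pi(t)}\big)\big\},$$
where
$$\psi_0(y)=zy+\frac{y^2}2,\qquad\psi_1(y)=-\ln\frac{\overline\Phi(z+y)}\alpha,\qquad\psi_2(y)=-\frac{y^2}2-\frac12\ln\frac{\overline\Phi(z+2y)}\alpha .$$

**Lemma 2.2** *Each $\psi=\psi_k$ satisfies $\psi(0)=0$ and, for $y\ge0$,*
$$\psi'(y)>y,\qquad\psi''(y)>0,\qquad\psi'(y)-y\psi''(y)\ge z.$$
*Moreover, $\psi'(y)/y\to1$ as $y\to\infty$.*

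**Proof** The case $k=0$ is immediate. The hazard rate $h=\varphi/\overline\Phi$ satisfies $h(w)>w$ and $h(w)=w+w^{-1}+O(w^{-3})$ as $w\to\infty$. By Sampford [15], $h$ is convex and $0<h'<1$. In particular $h'\ge h'(0)=h(0)^2>1/2$ on $[0,\infty)$. The assertions follow from $\psi_1'(y)=h(z+y)$ and $\psi_2'(y)=h(z+2y)-y$. □

Fix $k$, write $\psi=\psi_k$, and let $0<\kappa<1$ and $\ell=-\ln\kappa$. We consider the problem
$$\max_\pi EX^\pi(T)\quad\text{subject to}\quad xP_0(t)-\rho_k(\pi,t)\le(1-\kappa)xP_0(t),\quad0\le t\le T.\tag{2.2}$$
The constraint is equivalent to $m^\pi-\psi(\sqrt{v^\pi})\ge-\ell$ on $[0,T]$.

By Lemma 2.2, $y/\psi'(y)$ is strictly increasing, and $\psi(y)-y\psi'(y)/2$ increases strictly from $0$ to $\infty$. Hence the equations
$$\psi(\bar y)-\sqrt S\,\bar y=\ell,\qquad\psi(y_0)-\tfrac12y_0\psi'(y_0)=\ell$$
have unique positive roots. If the bound is imposed only at $T$, the Cauchy-Schwarz inequality gives the known solution $\sigma'\pi=(\bar y/\sqrt S)\vartheta$. For constant coefficients and $k=1$, the quantity estimated in [5, Proposition 2.7] is $\bar y/\sqrt T$.

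Set
$$s_0=\frac{\psi'(y_0)^2}4,\qquad u_0=\frac{2y_0}{\psi'(y_0)},$$
and for $s\ge s_0$ define $y(s)\ge y_0$ by
$$s=s_0+\int_{y_0}^{y(s)}\frac{\psi'(w)^2}{2w}\,dw.\tag{2.3}$$

**Theorem 2.3** *Under the assumptions of this section, problem (2.2) has the unique solution*
$$\pi^*(t)=u_*(s(t))\,\big(\sigma(t)\sigma(t)'\big)^{-1}\big(b(t)-r(t)\underline1\big),$$
*where $u_*$ is given as follows.*

*(a) If $S\le s_0$, then $u_*\equiv\bar y/\sqrt S$. The maximal expected wealth is $xP_0(T)e^{\sqrt S\bar y}$.*

*(b) If $S>s_0$, then*
$$u_*(s)=u_0\quad\text{for }s\le s_0,\qquad u_*(s)=\frac{2y(s)}{\psi'(y(s))}\quad\text{for }s\ge s_0.$$
*This function is strictly increasing on $[s_0,S]$, and the bound is attained whenever $s(t)\ge s_0$. The maximal expected wealth is $\kappa xP_0(T)e^{\psi(y(S))}$.*

**Proof** *Step 1: reduction to one fund.* Given $\pi$, project $\sigma'\pi$ on $\vartheta$ and use $s(t)$ as the clock. This yields $u\in L^2(0,S)$ with $u(s(t))=\pi'\sigma\vartheta/\|\vartheta\|^2$ almost everywhere on $\{\vartheta\ne0\}$. Write $M_u(s)=\int_0^su$ and $V_u(s)=\int_0^su^2$. Then
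$$m^\pi(t)=M_u(s(t)),\qquad v^\pi(t)\ge V_u(s(t)).$$
Equality holds in the second relation at $T$ if and only if $\sigma'\pi=u(s(\cdot))\vartheta$. Thus a feasible $\pi$ gives
$$M_u-\psi(\sqrt{V_u})\ge-\ell\quad\text{on }[0,S],\tag{2.4}$$
and every $u$ satisfying (2.4) gives a feasible strategy. We write $M_*,V_*$ when $u=u_*$.

*Step 2: feasibility.* For a constant $u>0$, the left side of (2.4) is $w^2/u-\psi(w)$, where $w=u\sqrt s$. It decreases as long as $2w/\psi'(w)\le u$. For $u=u_0$ it therefore decreases on $[0,s_0]$. At $s_0$ we have $w=y_0$, and its value is $-\ell$.

In case (b), equation (2.3) gives $y'=2y/\psi'(y)^2$, so $(y^2)'=u_*^2$ and $(\psi(y))'=u_*$. Hence $V_*=y^2$ and $M_*=\psi(y)-\ell$ on $[s_0,S]$, and (2.4) holds there with equality.

In case (a), $\psi(y_0)-\sqrt Sy_0\ge\ell$, so $\bar y\le y_0$. The constant $u_0$ satisfies the bound at $S$, so $u_0\sqrt S\le\bar y$. Thus $2\bar y/\psi'(\bar y)\le u_0\le u_*$. The left side of (2.4) therefore decreases on $[0,S]$, and it ends at $-\ell$.

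*Step 3: optimality.* Let $B=\{S\}$ in case (a) and $B=[s_0,S]$ in case (b). Suppose that $\pi$ is feasible and $M_u(S)\ge M_*(S)$. Let $c=\max_BM_u/M_*\ge1$, attained at $s_1$. The nonnegative measure $du_*$ is carried by $B$, so integration by parts gives
$$\int_0^{s_1}u_*(u-cu_*)=\int_{(0,s_1)}(cM_*-M_u)\,du_*\ge0.$$
Consequently
$$V_u(s_1)\ge c^2V_*(s_1)+\int_0^{s_1}(u-cu_*)^2.\tag{2.5}$$
By convexity $\psi(cy)\ge c\psi(y)$. At $s_1$ we obtain
$$-\ell\le M_u-\psi(\sqrt{V_u})\le c\big(M_*-\psi(\sqrt{V_*})\big)=-c\ell.$$
Hence $c=1$, and we may take $s_1=S$. Since $\psi$ is strictly increasing, the constraint at $T$ and (2.5) force $v^\pi(T)=V_u(S)=V_*(S)$ and $u=u_*$. By Step 1, $\pi=\pi^*$. □

The strategy in (a) is the one found in [11], and Theorem 2.3 shows that it solves (2.2) exactly when $2\sqrt S\le\psi'(y_0)$. For $k=0$ we have $y_0=2\ell/z$, so condition (3.10) of [11] is sharp up to its endpoint. For $k=1$ the threshold $h(z+y_0)$ exceeds the value $z$ used there.

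Next we measure the cost of the intermediate bounds. Let $A_{\rm all}$ be the value of (2.2), and let $A_{\rm end}$ be the value when the bound is imposed only at $T$. Let $A_{\rm const}$ be the value of (2.2) over constant multiples of the growth-optimal portfolio $(\sigma\sigma')^{-1}(b-r\underline1)$. For constant coefficients, Step 1 shows that $A_{\rm const}$ is the value over all constant portfolios.

**Corollary 2.4** *Let $k=1$ and fix $\alpha$ and $\kappa$. Then $u_0<2$ and, as $S\to\infty$, we have $u_*(S)\to2$ and*
$$\ln\frac{A_{\rm end}}{A_{\rm all}}=\frac{z^2}2\ln S+O(1),\qquad\ln\frac{A_{\rm all}}{A_{\rm const}}=(2-u_0+o(1))S.$$

**Proof** The first two assertions follow from Lemma 2.2. Put $Q(w)=w^2/4+zw$ and $y=y(S)$. The expansion of $h$ gives
$$\psi_1(w)=2Q(w)-zw+\ln w+O(1),\qquad\frac{\psi_1'(w)^2}{2w}=Q'(w)+\frac{1+z^2/2}w+O(w^{-2}).$$
From (2.3) and from $\sqrt S=(\psi_1(\bar y)-\ell)/\bar y$ we obtain
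$$S=Q(y)+(1+z^2/2)\ln y+O(1),\qquad S=Q(\bar y)+\ln\bar y+O(1).$$
Thus $y\sim\bar y\sim2\sqrt S$ and $Q(\bar y)-Q(y)=\frac{z^2}4\ln S+O(1)$. In particular $\bar y-y\to0$. The first formula follows because $\ln(A_{\rm end}/A_{\rm all})=\psi_1(\bar y)-\psi_1(y)$.

For $S\ge s_0$, the constant $u_0$ is feasible by the convexity of $w\mapsto w^2/u_0-\psi_1(w)$: its second derivative is $2/u_0-\psi_1''>0$, and its derivative vanishes at $y_0$. Every larger constant violates the bound at $s_0$. Hence $A_{\rm const}=xP_0(T)e^{u_0S}$. Since $\psi_1(y)\sim2S$, the second formula follows. □

**Example 2.5** Take $d=1$, $r=0.05$, $b=0.15$, $\sigma=0.2$ and $\alpha=0.05$, as in [5], and let $k=1$ and $\kappa=0.9$. The condition of [11] allows horizons up to about $2.7$ years. Here $y_0\approx0.102$, $s_0\approx1.16$ and $u_0\approx0.095$. For $T=20$, the optimal stock fraction is about $0.24$ during the first $4.6$ years and then rises to about $0.92$. Expected terminal wealth is about $2.5$ times riskless wealth, against $1.6$ for the best feasible constant portfolio.

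## 3 Capital-at-Risk portfolios for price processes with jumps

From now on $r$, $b$ and the invertible matrix $\sigma$ are constant, and $0<\alpha<1$. The stocks satisfy
$$\frac{dP_i(t)}{P_i(t-)}=b_i\,dt+dY_i(t),\qquad Y(t)=\sigma W(t)+\int_0^t\!\!\int\beta\,\widetilde N(ds,d\beta).$$
Here $\widetilde N$ is a compensated Poisson random measure, independent of $W$. Its Lévy measure $\nu$ lives on $(-1,\infty)^d$ and satisfies $\int(\|\beta\|^2\wedge\|\beta\|)\,\nu(d\beta)<\infty$. The jump model of [5] is the case where $d=1$ and $\nu$ has finite support.

Fix a closed convex set $K\ni0$ such that $p'\beta\ge-1$ $\nu$-almost everywhere for every $p\in K$. The set $K$ may also incorporate position limits. A *strategy* is now a deterministic $K$-valued function $\pi\in L^2(0,T)$. With the notation (2.1), wealth is
$$X^\pi(t)=xe^{rt+m^\pi(t)}Z^\pi(t),\qquad Z^\pi=\mathcal E\Big(\int\pi'\,dY\Big)=G^\pi J^\pi,$$
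where $G^\pi$ and $J^\pi$ are the independent stochastic exponentials of the Brownian part and the jump part.

For an integrable $\xi\ge0$, the mean of the lowest $\alpha$-fraction of outcomes has the standard representations (see [7, Chapter 4])
$$\mathrm{ES}(\xi)=\max_{w\ge0}\Big\{w-\frac1\alpha E(w-\xi)^+\Big\}=\min\Big\{\frac1\alpha E(\xi\chi):0\le\chi\le1,\ E\chi=\alpha\Big\}.\tag{3.1}$$
This functional is Lipschitz in $L^1$, and it does not decrease when $\xi$ is replaced by a conditional expectation. For our wealth variables it equals $\rho_1$.

**Definition 3.1** Put
$$R_t(\pi)=\frac{\mathrm{ES}(X^\pi(t))}{xe^{rt}}=e^{m^\pi(t)}\,\mathrm{ES}(Z^\pi(t)).$$
Let $D\subset[0,T]$ be compact with $T\in D$, and let $\kappa:[0,T]\to(0,1)$ be continuous. A strategy is *feasible* if $R_t(\pi)\ge\kappa(t)$ for all $t\in D$. Its set of *binding dates* is
$$B(\pi)=\{t\in D:R_t(\pi)=\kappa(t)\}.\qquad\square$$

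Feasibility means that the CaR is at most $(1-\kappa(t))xe^{rt}$ at every date in $D$. We study the problem
$$\max\,EX^\pi(T)\quad\text{over all feasible strategies }\pi.\tag{3.2}$$
The problem of [5] corresponds to $D=\{T\}$ and constant $\pi$.

### 3.1 Two inequalities for the expected shortfall

A *truncation* of $Z^\pi(t)$ keeps, with their compensator, only the jumps with $\|\beta\|>1/n$, or only those with $1/n<|\pi(s)'\beta|<n$.

**Lemma 3.2** *(a) Both kinds of truncation converge to $Z^\pi(t)$ in $L^1$, and $Z^\pi$ is a martingale with mean one.*

*(b) $R_t(\pi)$ is jointly continuous in $t\in[0,T]$ and in the strategy $\pi\in L^2$.*

*(c) $R_T(\pi)\le e^{m^\pi(T)-m^\pi(t)}R_t(\pi)$ for $t\le T$.*

*(d) The feasible strategies form a bounded subset of $L^2$.*

**Proof** Truncations have mean one. Consider two of them, $Z$ and $\tilde Z$, belonging to $\pi$ and $\tilde\pi$. Let $u(s,\beta)$ equal $\pi(s)'\beta$ on the retained set and $0$ elsewhere, and define $\tilde u$ likewise. The exponential formula for Poisson processes gives
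$$E\sqrt{Z\tilde Z}=\exp\Big\{-\frac18\int_0^t\|\sigma'(\pi-\tilde\pi)\|^2-\frac12\int_0^t\!\!\int\big(\sqrt{1+u}-\sqrt{1+\tilde u}\big)^2\,d\nu\,ds\Big\}.\tag{3.3}$$
We also have $(E|Z-\tilde Z|)^2\le8\big(1-E\sqrt{Z\tilde Z}\big)$ and
$$\big(\sqrt{1+u}-1\big)^2\le u^2\wedge|u|\le(1+\|\pi(s)\|^2)\,(\|\beta\|^2\wedge\|\beta\|).\tag{3.4}$$
So the truncations are Cauchy in $L^1$. They converge in probability to $Z^\pi(t)$ by the Doléans-Dade formula. Together with the independence of increments, this proves (a). It also extends (3.3) to the untruncated variables.

Every $L^2$-convergent sequence has a subsequence that converges almost everywhere with an $L^2$ majorant. Hence (3.3), (3.4) and dominated convergence show that $\pi\mapsto Z^\pi(T)$ is continuous from $L^2$ to $L^1$. Since $Z^\pi(t)=Z^{\pi1_{[0,t]}}(T)$, assertion (b) follows.

Conditioning on the information at time $t$ gives (c). Conditioning on $W$ gives, with $v=v^\pi(T)$ and $\theta=\|\sigma^{-1}(b-r\underline1)\|$,
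$$R_T(\pi)\le e^{\theta\sqrt{Tv}}\,\Phi(z_\alpha-\sqrt v)/\alpha.$$
The right side tends to $0$ as $v\to\infty$, which proves (d). □

The first inequality controls a change of leverage. Without jumps it follows from the convexity of $\psi_1$. With jumps we compare two paths of measures having the same endpoints.

**Theorem 3.3** *If $c\ge1$ and both $\pi$ and $c\pi$ are strategies, then*
$$R_t(c\pi)\le R_t(\pi)^c,\qquad0\le t\le T.$$

**Proof** Since $m^{c\pi}=cm^\pi$, it suffices to prove $\mathrm{ES}(Z^{c\pi}(t))\le\mathrm{ES}(Z^\pi(t))^c$. We may assume $c>1$ and $v=v^\pi(t)>0$. Let $\Lambda$ be the image of $ds\,\nu(d\beta)$, $s\le t$, under $(s,\beta)\mapsto\pi(s)'\beta$, restricted to nonzero values.

By Lemma 3.2(b) we may decrease $c$ slightly, and by Lemma 3.2(a) we may then truncate. Thus we can assume that $\Lambda$ is finite with compact support, and that for some $c_1>c$ the quantity $1+au$ is bounded away from zero for $a\in[0,c_1]$ and $u\in\operatorname{supp}\Lambda$.

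Let $(u_i)$ be a Poisson process with intensity $\Lambda$, and let $\Gamma\sim N(0,v)$ be independent of it. Define
$$Z_a=\exp\Big\{a\Gamma-\frac{a^2v}2-a\int u\,d\Lambda\Big\}\prod_i(1+au_i).$$
We show that the continuous function $a^{-1}\ln\mathrm{ES}(Z_a)$ is nonincreasing on $(0,c_1)$. It is enough to show that its upper right derivative is nonpositive everywhere. After rescaling $v$ and $\Lambda$, we need only consider $a=1$.

Put $L(u)=\ln(1+u)$ and $H=\Gamma+\sum_iL(u_i)$. Choose $q$ with $P(H\le q)=\alpha$, and set $I(a)=E(Z_a;H\le q)$. By (3.1), $\alpha\,\mathrm{ES}(Z_a)\le I(a)$, with equality at $a=1$. It therefore suffices to prove
$$\frac{I'(1)}{I(1)}\le\ln\frac{I(1)}\alpha.\tag{3.5}$$

For $0\le s\le1$, let $\mathbb P_s$ have density $e^{sH}/Ee^{sH}$. Write $F_s$ and $f_s$ for the distribution function and density of $H$ under $\mathbb P_s$. Under $\mathbb P_s$, the mean of $\Gamma$ is $sv$ and the Poisson intensity is $e^{sL}\Lambda$. Under the measure with density $Z_a$, they are $av$ and $(1+au)\Lambda$. The two families agree at $0$ and at $1$. In particular $F_0(q)=\alpha$ and $F_1(q)=I(1)$.

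If $\Gamma$ has mean $\mu$ and the intensity is $w\Lambda$, the probability of $\{H\le q\}$ is
$$e^{-\int w\,d\Lambda}\sum_{n\ge0}\frac1{n!}\int\Phi\Big(\frac{q-\mu-\sum_{i\le n}L(u_i)}{\sqrt v}\Big)\prod_{i\le n}w(u_i)\,\Lambda(du_i).$$
Along either family, $w$ and its derivative are bounded, so we can differentiate term by term. This is the usual perturbation formula for Poisson processes [13, Chapter 19]. It gives
$$\frac d{ds}\ln F_s(q)=-v\frac{f_s(q)}{F_s(q)}+\int Le^{sL}\Big(\frac{F_s(q-L)}{F_s(q)}-1\Big)d\Lambda,\tag{3.6}$$
$$\frac{I'(1)}{I(1)}=-v\frac{f_1(q)}{F_1(q)}+\int u\Big(\frac{F_1(q-L)}{F_1(q)}-1\Big)d\Lambda.\tag{3.7}$$

The two ratios in (3.6) are monotone in $s$. First,
$$\frac{f_s(q)}{F_s(q)}=\frac{f_0(q)}{E(e^{s(H-q)};H\le q)}$$
is increasing. Second,
$$\frac d{ds}\ln\frac{F_s(q-L)}{F_s(q)}=\mathbb E_s(H\mid H\le q-L)-\mathbb E_s(H\mid H\le q).$$
This is nonpositive for $L>0$ and nonnegative for $L<0$. Hence $L\,F_s(q-L)/F_s(q)$ is nonincreasing in $s$ for either sign of $L$.

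Replacing both ratios in (3.6) by their values at $s=1$ thus gives the lower bound
$$\frac d{ds}\ln F_s(q)\ge-v\frac{f_1(q)}{F_1(q)}+\int Le^{sL}\Big(\frac{F_1(q-L)}{F_1(q)}-1\Big)d\Lambda.$$
Integrate over $s\in[0,1]$ and use $\int_0^1Le^{sL}\,ds=u$. The left side becomes $\ln(I(1)/\alpha)$ and the right side becomes (3.7). This proves (3.5). □

The second inequality says that smoothing a strategy over time reduces its risk. Convex order between stochastic exponentials at different leverage was studied in [2]. We use Strassen's theorem [16]: two integrable laws on $\mathbb R^d$ in convex order can be realized by random vectors $\Theta,\Pi$ with $E(\Pi\mid\Theta)=\Theta$, where $\Pi$ has the larger law.

**Proposition 3.4** *Let $\pi,\eta$ be strategies and $t>0$. Suppose that $\int_0^t\phi(\eta)\le\int_0^t\phi(\pi)$ for every convex Lipschitz function $\phi$. Then $m^\pi(t)=m^\eta(t)$ and $R_t(\pi)\le R_t(\eta)$. The inequality is strict if $v^\pi(t)>v^\eta(t)$ and $R_t(\eta)>0$.*

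**Proof** Linear functions $\phi$ give the equality of the means. Apply Strassen's theorem to the laws of $\eta(U)$ and $\pi(U)$, with $U$ uniform on $(0,t)$.

First let $\nu$ be finite. Take the jump sizes $\beta_i$ occurring up to time $t$, and attach to them independent copies $(\Theta_i,\Pi_i)$ of $(\Theta,\Pi)$. Given the sizes, the jump times are independent and uniform. Hence $J^\pi(t)$ has the law of
$$\exp\Big\{-t\,(E\Pi)'\int\beta\,d\nu\Big\}\prod_i(1+\Pi_i'\beta_i).$$
The conditional expectation of this variable, given all pairs $(\beta_i,\Theta_i)$, has the law of $J^\eta(t)$. By Jensen's inequality,
$$E(w-\xi J^\pi(t))^+\ge E(w-\xi J^\eta(t))^+$$
for every $w\ge0$ and every independent integrable $\xi\ge0$. Truncation extends this inequality to general $\nu$.

The coupling also gives $v^\pi(t)\ge v^\eta(t)$. Thus $G^\pi(t)$ is distributed as $G^\eta(t)$ times an independent lognormal factor with mean one. A second use of Jensen's inequality yields
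$$E(w-Z^\pi(t))^+\ge E(w-Z^\eta(t))^+,$$
and (3.1) gives $R_t(\pi)\le R_t(\eta)$.

If $v^\pi(t)>v^\eta(t)$, the lognormal factor has full support in $(0,\infty)$. As $P(Z^\eta(t)>0)>0$, the last displayed inequality is then strict for every $w>0$. Consider a maximizer $w$ in (3.1) for $Z^\pi(t)$. If $w>0$, then $R_t(\pi)<R_t(\eta)$. If $w=0$, then $R_t(\pi)=0$. This proves the last assertion. □

### 3.2 The optimal strategy

Unless stated otherwise, assume from now on that
$$d=1,\qquad b>r,\qquad\bar p:=\sup K\in(0,\infty].\tag{3.8}$$
For a monotone function $\eta$, we write $d\eta$ for its Stieltjes measure on the open interval under consideration. The two inequalities combine as follows.

**Lemma 3.5** *Let $\pi,\eta$ be strategies, with $\eta$ positive and nondecreasing on $(0,t)$. Let $c\ge1$, and suppose that*
$$m^\pi(t)=cm^\eta(t),\qquad m^\pi(s)\le cm^\eta(s)\quad\text{for all }s\in(0,t)\cap\operatorname{supp}d\eta.$$
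*Then $R_t(\pi)\le R_t(\eta)^c$. If $c=1$ and $R_t(\pi)=R_t(\eta)>0$, then $\pi=\eta$ on $(0,t)$.*

**Proof** Let $j$ be a bounded nondecreasing function of $\eta$. Then $\operatorname{supp}dj\subset\operatorname{supp}d\eta$, and integration by parts gives
$$(b-r)\int_0^tj\,(\pi-c\eta)=\int_{(0,t)}(cm^\eta-m^\pi)\,dj\ge0.\tag{3.9}$$
For a convex Lipschitz $\phi$, take $j=\phi'_+(c\eta)$. The tangent inequality and (3.9) give $\int_0^t\phi(\pi)\ge\int_0^t\phi(c\eta)$. Choosing for $\phi$ the distance to $K$ shows that $c\eta1_{(0,t)}$ is a strategy. By Proposition 3.4 and Theorem 3.3,
$$R_t(\pi)\le R_t(c\eta)\le R_t(\eta)^c.$$

For $c=1$, take $j=\eta\wedge n$ in (3.9) and let $n\to\infty$. This gives $\int_0^t\pi^2\ge\int_0^t\eta^2+\int_0^t(\pi-\eta)^2$. The last assertion now follows from the strict inequality in Proposition 3.4. □

For any strategy, $B(\eta)$ is compact and does not contain $0$. Let $\tau(\eta)=\max(B(\eta)\cup\{0\})$.

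**Definition 3.6** A feasible strategy $\eta$ is *taut* if

(i) it is positive and nondecreasing on $(0,T)$;

(ii) it is constant on every open interval that contains no binding date;

(iii) either $\tau(\eta)=T$, or $\eta=\bar p$ on $(\tau(\eta),T)$. □

We also consider the utility functions $U_\gamma(w)=w^\gamma/\gamma$ for $\gamma<1$, $\gamma\ne0$, and $U_0=\ln$, extended to $w=0$ by their limits. The standard moment formula for stochastic exponentials gives
$$EU_\gamma(X^\pi(T))=U_\gamma\Big(x\exp\Big\{rT+\int_0^Tg_\gamma(\pi(t))\,dt\Big\}\Big),\tag{3.10}$$
where
$$g_\gamma(p)=(b-r)p-\tfrac12(1-\gamma)\sigma^2p^2+\int\big(U_\gamma(1+p\beta)-U_\gamma(1)-p\beta\big)\,\nu(d\beta).$$
The integrand is nonpositive, and the value $-\infty$ is allowed. The function $g_\gamma$ is upper semicontinuous, finite on $[0,\bar p)$, and strictly concave where finite. Also $g_\gamma'(0+)=b-r$. It therefore has a unique maximizer $p_\gamma>0$ on $K$. This is the Merton fraction for the present market; cf. [10].

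**Theorem 3.7** *Consider the market of this section under (3.8), with $D$ and $\kappa$ as in Definition 3.1.*

*(a) There is exactly one taut strategy $\pi^*$, and it is the unique solution of (3.2).*

*(b) Every feasible $\pi$ satisfies $EX^\pi(t)\le EX^{\pi^*}(t)$ for all $t\in B(\pi^*)$.*

*(c) For every $\gamma<1$, the strategy $\pi^*\wedge p_\gamma$ is the unique maximizer of $EU_\gamma(X^\pi(T))$ among feasible strategies.*

*If $D$ is finite, $\pi^*$ is a step function, obtained from at most $|D|$ one-dimensional searches as in Step 2 below.*

**Proof** *Step 1: a taut strategy is the unique solution.* Let $\eta$ be taut and $\pi$ feasible. If $B(\eta)$ is empty, then $\eta\equiv\bar p$ and the claim is clear. Otherwise let
$$c=\max_{B(\eta)}\frac{m^\pi}{m^\eta},$$
attained at $t$. If $c>1$, Lemma 3.5 gives
$$\kappa(t)\le R_t(\pi)\le R_t(\eta)^c=\kappa(t)^c<\kappa(t),$$
which is impossible. Hence
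$$m^\pi\le m^\eta\quad\text{on }B(\eta).\tag{3.11}$$

Put $\tau=\tau(\eta)$. By (3.11) and (iii), $m^\pi(T)\le m^\eta(T)$. Equality requires $m^\pi(\tau)=m^\eta(\tau)$ and $\pi=\eta$ on $(\tau,T)$. In that case Lemma 3.5 with $c=1$ gives $\kappa(\tau)\le R_\tau(\pi)\le R_\tau(\eta)=\kappa(\tau)$, and therefore $\pi=\eta$ on $(0,\tau)$ as well. Assertions (a) and (b) follow once a taut strategy is shown to exist.

*Step 2: existence for finite $D$.* Start with $\tau_0=0$ and $a_0=0$. Suppose that $\eta$ has been defined on $(0,\tau_i]$, where $\tau_i<T$. Suppose also that its continuation by the constant $a_i<\bar p$ is feasible and has no binding date after $\tau_i$. This holds for $i=0$, since $R_t(0)=1$.

Let $a_{i+1}$ be the smallest level in $K\cap(a_i,\infty)$ whose continuation has a binding date after $\tau_i$. If there is no such level, put $a_{i+1}=\bar p$. By Lemma 3.2(b) and (d), $a_{i+1}$ is well defined and finite, and the continuation by $a_{i+1}$ is feasible.

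If this continuation has no binding date after $\tau_i$, it is taut. Otherwise let $\tau_{i+1}$ be its last binding date. If $\tau_{i+1}=T$ or $a_{i+1}=\bar p$, it is again taut. In the remaining case, keep it on $(0,\tau_{i+1}]$ and repeat. The procedure ends after at most $|D|$ steps.

*Step 3: existence for compact $D$.* Choose increasing finite sets $D_n\subset D$ that contain $T$ and have dense union in $D$. Let $\eta_n$ be taut for $D_n$. By Lemma 3.2(d), these functions are bounded in $L^2$. Being positive and nondecreasing, they are uniformly bounded on $(0,t)$ for each $t<T$.

By Helly's theorem, a subsequence converges pointwise to a nondecreasing strategy $\eta\ge0$. The convergence holds in $L^1(0,T)$, and in $L^2(0,t)$ for every $t<T$. By Lemma 3.2(b), $R_\cdot(\eta_n)\to R_\cdot(\eta)$ uniformly on compact subsets of $[0,T)$. So $\eta$ meets the constraints at all dates before $T$. Letting $n\to\infty$ in Lemma 3.2(c) gives
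$$\kappa(T)\le e^{m^\eta(T)-m^\eta(t)}R_t(\eta),\qquad t<T,$$
and $t\uparrow T$ gives the constraint at $T$. Every strategy feasible for $D$ is feasible for $D_n$. By Step 1 for $D_n$ and the convergence in $L^1$, the strategy $\eta$ solves (3.2).

Let $[t_1,t_2]\subset(0,T)$ contain no binding date of $\eta$. By uniform convergence, for large $n$ it contains no binding date of $\eta_n$. Thus $\eta_n$, and hence $\eta$, is constant on $(t_1,t_2)$. This proves (ii).

Suppose that $\tau(\eta)<T$ and that the constant value of $\eta$ on $(\tau(\eta),T)$ is below $\bar p$. For small $\delta>0$, the strategy $\eta+\delta1_{(T-\delta,T)}$ is feasible by Lemma 3.2(b) and has a larger mean. This contradiction proves (iii).

Finally, if there is a binding date, the constant value of $\eta$ before the first one cannot be zero, because $R_t(0)=1$. If there is none, $\eta\equiv\bar p$. This proves (i).

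*Step 4: proof of (c).* Put $\eta=\pi^*\wedge p_\gamma$. The ratio $\pi^*/\eta$ is nondecreasing and at least one, and hence so is $m^{\pi^*}/m^\eta$. For $t\in D\setminus\{0\}$, apply Lemma 3.5 to $\pi^*$ and $\eta$ with $c=m^{\pi^*}(t)/m^\eta(t)$. It gives
$$R_t(\eta)\ge R_t(\pi^*)^{1/c}\ge\kappa(t)^{1/c}\ge\kappa(t).$$
So $\eta$ is feasible.

Let $j(t)$ be the right derivative of $g_\gamma$ at $\pi^*(t)$ when $\pi^*(t)<p_\gamma$, and let $j(t)=0$ otherwise. This function is nonnegative, bounded and nonincreasing. For any feasible $\pi$, strict concavity and the definition of $p_\gamma$ give
$$g_\gamma(\pi)-g_\gamma(\eta)\le j\,(\pi-\eta),\tag{3.12}$$
with strict inequality wherever $\pi\ne\eta$.

Write $\Delta=m^\pi-m^\eta$. If $s\in(0,T)$ lies in $\operatorname{supp}dj$, then $s\in B(\pi^*)$ and $\eta=\pi^*$ on $(0,s)$. Thus $\Delta(s)\le0$ by (3.11). If $j(T-)>0$, then $\pi^*<p_\gamma\le\bar p$ throughout. In that case $T$ is binding by (iii), and $\Delta(T)\le0$. Therefore
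$$(b-r)\int_0^Tj\,(\pi-\eta)=j(T-)\Delta(T)+\int_{(0,T)}\Delta\,d(-j)\le0.$$
Together with (3.10) and (3.12), this proves (c). □

By Step 1 of the proof of Theorem 2.3, parts (a) and (b) also settle the Black-Scholes market with $d$ stocks, constant coefficients, $b\ne r\underline1$, no position limits and arbitrary $D$. One takes the growth-optimal portfolio as the single risky asset.

We finish with the single-date problem of [5], for which we obtain an exact characterization and two-sided bounds in the presence of jumps.

**Corollary 3.8** *Let $D=\{T\}$, let the CaR bound satisfy $0<C<xe^{rT}$, and put $\kappa=1-Ce^{-rT}/x$.*

*(a) For any $d$ and $b$, some constant portfolio solves (3.2) among all deterministic strategies.*

*(b) Under (3.8), the solution is a unique constant $p^*$. It is the only positive root of $R_T(p)=\kappa$ in $K$, or $\bar p$ if there is no root. The feasible nonnegative constants form the interval $[0,p^*]$. For every positive $p\in K$ with $0<R_T(p)<1$,*
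$$p^*\ \text{ lies between }\ p\ \text{ and }\ p\,\frac{\ln\kappa}{\ln R_T(p)}.$$

**Proof** (a) By Jensen's inequality and Proposition 3.4, the time average of a feasible strategy is feasible and has the same expected terminal wealth. By Lemma 3.2, the feasible constants form a nonempty compact set, on which the mean attains its maximum.

(b) A taut strategy for $D=\{T\}$ is constant, and every positive root is taut. So Theorem 3.7(a) gives the characterization of $p^*$. For $0<p\le p^*$, Theorem 3.3 gives
$$\kappa\le R_T(p^*)\le R_T(p)^{p^*/p}.$$
Hence $p$ is feasible, and $p^*\le p\ln\kappa/\ln R_T(p)$ if $R_T(p)<1$. For $p>p^*$ we have $R_T(p^*)=\kappa$, so $R_T(p)\le\kappa^{p/p^*}<\kappa$. Hence $p$ is infeasible, and $p^*\ge p\ln\kappa/\ln R_T(p)$ if $R_T(p)>0$. □
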